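# Approximating the Minimum Transmission Delay via Joint Routing, Spectrum Allocation, Power Control and Caching in Planar Wireless HetNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dense wireless heterogeneous networks (HetNets) deliver cached content over interfering links, so the best placement depends on the transmit powers and conversely. We give a multiplicative approximation guarantee for the transmission delay itself when routes, frequency bands, powers and cache contents are chosen together. We assume light load, a path loss exponent above 2, power budgets within a constant factor of each other, and users that are in range of a station and neither cache nor relay. Node positions in the plane, demands and cache sizes are otherwise arbitrary.

Let $\Gamma$ be the largest signal-to-noise ratio and $\bar\rho\ge1$ the peak spectral efficiency. Our randomized algorithm runs in $\Gamma^{o(1)}$ times polynomial time and respects every cache capacity. Its expected delay is $O(\bar\rho(\log\log\Gamma)^5)$ times the global optimum. Uncapped Shannon rates are the case $\bar\rho=\log_2(1+\Gamma)$. In contrast, fixing bands and powers without knowing where the content is loses a factor $\Omega(\bar\rho\log\Gamma)$ in the worst case. The algorithm rests on an approximate description of all achievable delay matrices by one Kraft inequality per dyadic square.

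**Index Terms:** Wireless caching, power control, routing, SINR, delay region, approximation algorithms.

## I. Introduction

A HetNet shortens downloads by storing popular items at macro cells (MCs) and small cells (SCs) and relaying them over the air. Speeding up one link slows its neighbors. The links that deserve power and spectrum are therefore determined by the cache contents, while the value of a cached copy is determined by the links around it. We ask how close an efficient algorithm can come to the smallest delay that this coupled system allows.

### A. Current State of the Art and Motivation

For fixed link costs, the caching gain can be approximated within $1-1/e$ [2], [3], including in a formulation with route selection [4]. A large gain does not imply a nearly minimal delay. For fixed *metric* costs, the delay itself has a constant factor approximation, due to Baev, Rajaraman and Swamy [5] and improved by Swamy [6].

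Malak, Mutlu, Zhang and Yeh [1] made the link costs depend on the signal-to-interference-plus-noise ratio (SINR) and argued that delay, rather than gain, is the right objective. They use one band and prescribed routes. Their approximation bound holds for fixed powers and has an additive term equal to $1/e$ times the delay without caching. Over the powers, their algorithms seek local optima. Later work obtains a $1-1/e$ guarantee for an energy gain under SINR constraints [7], or treats delay by successive convex approximation [8].

Without caching, Halldórsson and Tonoyan [9] schedule a given set of links within a doubly logarithmic factor. Hierarchical radio topologies with small congestion were studied in [10], and multi-hop schedule length in [11]. For wired networks of bounded degree, Avin, Mondal and Schmid [12] bound the average route length from below by a conditional entropy and match this bound for several demand families.

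We know of no earlier multiplicative guarantee for the delay when caches and an interference-limited physical layer are optimized together in an arbitrary planar deployment.

### B. Methodology and Contributions

We keep the SINR and light-load delay model of [1] and add two choices that [1] leaves to future work: routes and frequency bands. Some added freedom is necessary, since with prescribed routes a guarantee like ours is NP-hard to obtain (Sect. II). Under the assumptions of Sect. II we prove the following.

- **Approximation of the delay.** We attain $O(\bar\rho(\log\log\Gamma)^5)$ times the optimum in expectation, with no additive term and no extra storage.
- **The delay region.** Up to the same factor, the achievable delays between stations are sums of a noise term and two code lengths that obey local Kraft inequalities.
- **The price of separation.** Bands and powers chosen without knowledge of content locations can lose $\Omega(\bar\rho\log\Gamma)$. This bound is tight up to a factor $\log\log\Gamma$.

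We borrow the conflict graphs of [9], the rounding theorem of [6], shifted quadtrees [13], cluster representatives from spanner constructions [14], heavy paths with biased search [15], and cone graphs [16]. Our Kraft inequality is a multiscale wireless counterpart of the bound in [12]. The separation bound is an extremal length argument [17].

Sect. II gives the model, Sect. III the delay region and the algorithm, and Sect. IV the comparison with separated designs. Sect. V concludes.

## II. Wireless Caching Model

The stations $V$ (MCs and SCs) and users $U$ occupy distinct points of the plane. Stations transmit, relay and cache. Users only request and receive. Any pair $e=(v,u)$ with $v\in V$ and $u\ne v$ may be a link, of length $\ell_e=|v-u|$.

The gain is $G_{vu}=|v-u|^{-n}$ with $n>2$, and the noise power is 1. Self-interference gains $G_{uu}\in[0,\infty]$ are arbitrary, with $\infty\cdot0=0$. A power allocation $S\ge0$ satisfies $\sum_us_{vu}\le\hat s_v$ and gives

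$$\mathrm{SINR}_{vu}(S)=\frac{G_{vu}s_{vu}}{1+\sum_{(j,w)\ne(v,u)}G_{ju}s_{jw}}.$$

A *plan* $\Pi$ divides the spectrum into finitely many fractions $\tau_f$, each with its own allocation $S^f$. Budgets and noise are thus per unit bandwidth. Link $e$ has rate

$$\rho_e=\sum_f\tau_f\min\{\bar\rho,\ \log_2(1+\mathrm{SINR}_e(S^f))\},\qquad\bar\rho\ge1.$$

As in [1], the load is light and a link delays each bit by $1/\rho_e$. Let $d_\Pi(v,u)$ be the least total delay of a route from $v$ to $u$. Sharing the spectrum equally among a constant number of plans increases their delays by at most a constant factor.

Items $i\in\mathcal C$ have equal size. A placement $X=[x_{vi}]$ is binary with $\sum_ix_{vi}\le c_v$. Station $v$ can also obtain item $i$ outside its cache at delay $b_{vi}\in[0,\infty]$. This is zero at a designated source and equals the wired delay at a station with backhaul. Each item has some finite $b_{vi}$. Request $r=(i,u)$ has rate $\lambda_r>0$. We minimize

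$$D(X,\Pi)=\sum_{r=(i,u)}\lambda_r\min_{v\in V}\{(1-x_{vi})b_{vi}+d_\Pi(v,u)\}.\tag{1}$$

Let $D^*$ be the infimum and $\Lambda=\sum_r\lambda_r$. Every request crosses a wireless link, so

$$\Lambda\le\bar\rho D^*.\tag{2}$$

We assume that there are a radio range $R$ and a constant $\kappa\ge1$ such that:

1. every station's full-power signal-to-noise ratio (SNR) at distance $R$ lies in $[1/\kappa,\kappa]$;
2. every user is within distance $R$ of a station.

Stations need not be in range of one another. We take $16R$ as the unit of length and rescale powers to preserve SNRs. All budgets then lie between two positive constants, the smaller of which is denoted by $\underline s$. Throughout, $C$ and the constants in asymptotic notation depend only on $n$ and $\kappa$.

Let $\Gamma\ge16$ bound $\hat s_vG_{vu}$ over all links. Let $L\ge2$ be the least power of two with $2^{1-L}<(\underline s/\Gamma)^{1/n}$. Every link is then longer than $2^{1-L}$. A *square of level* $k\in\{0,\dots,L\}$ is a half-open dyadic square of side $2^{-k}$. A unit square contains at most $4^L$ stations.

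**Table I: Notation.**

| Definition | Symbol |
|---|---|
| Number of scales | $L=\Theta(\log\Gamma)$ |
| Its logarithm | $J=\log_2(2L)=\Theta(\log\log\Gamma)$ |
| Largest $k\ge0$ with $\lvert v-u\rvert\le2^{-k-7}$, or 0 if there is none | $k(v,u)$ |
| Shortest-path metric on $V$ with edge weights $1+\ell_e^n$ | $\delta(v,w)$ |

Note that $k(v,u)\le L$ and $|v-u|>2^{-k(v,u)-8}$. Also, $\delta(v,w)\ge\max\{1,|v-w|\}$ for $v\ne w$.

*Prescribed routes.* The reduction in [2] shows why we free the routes. Represent the vertices of a hypergraph by equally spaced stations with unit caches, so that $\Gamma=O(1)$. For each hyperedge, request two fixed items along a path through its stations, ending at a cacheless station with backhaul delay $B$. The backhaul can be avoided exactly when the hypergraph is 2-colorable. Since $B$ can be arbitrarily large, any ratio depending only on $\Gamma$ and $\bar\rho$ is NP-hard to attain with prescribed routes.

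## III. Joint Optimization for Transmission Delay Minimization

**Theorem 1. Approximation of the minimum delay.** *In the model of Sect. II, a randomized algorithm returns a feasible placement $X$ and a plan $\Pi$ with*

$$\mathbb E[D(X,\Pi)]\le C\bar\rho J^5D^*.$$

*Its running time is $L^{O(\log L)}=\Gamma^{o(1)}$ times a polynomial in the input size.*

We first describe the delays that plans can achieve between stations. We then attach the users, relax and round the caching problem, and combine the parts.

### A. The Delay Region

Two restrictions hold for every plan.

**Lemma 1. Local capacity.** *For $\alpha\ge1$, the links of length at least $\ell$ with an endpoint in a given disk of radius $\alpha\ell$ have total rate at most $C\alpha^2\bar\rho$.*

Let $T_k(w)$ be the least delay of a route, in either direction, between node $w$ and a node at distance at least $2^{-k-8}$ from it. It is infinite if there is no such route.

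**Lemma 2. Kraft inequality.** *There is a constant $A$ such that, for every level $k$ and every disk $B$ of radius $2^{2-k}$,*

$$\sum_{w\in(V\cup U)\cap B}2^{-A\bar\rho T_k(w)}\le1.$$

*Proof:* See Appendix A for both lemmas. ∎

Noise gives a further restriction. Since $\rho_e\le\min\{\bar\rho,C\ell_e^{-n}\}$,

$$1+\ell_e^n\le C\bar\rho/\rho_e.\tag{3}$$

We now construct plans. A link set has *overlap* $\chi$ if, for every $\ell$, every disk of radius $\ell$ contains an endpoint of at most $\chi$ of its links of length at least $\ell$. The next lemma adapts [9].

**Lemma 3. Scheduling.** *For links of length at most 2 and overlap $\chi$, a plan giving each link rate at least $1/(C\chi J)$ can be found in polynomial time.*

*Proof:* See Appendix B. ∎

**Proposition 1. Plans from weights.** *Let $\omega_k(v)>0$, for $v\in V$, be nondecreasing in $k$. Put*

$$W(v)=2\sum_{k=0}^L\ \sum_{w\in V:\,|w-v|\le2^{1-k}}\omega_k(w),\qquad\phi_k(v)=\log_2\frac{W(v)}{\omega_k(v)}\ge1.$$

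*A plan $\Pi$ can be found in polynomial time such that, for all stations $v,w$ and all levels $k$ with $k=0$ or $|v-w|<2^{-k}/3$,*

$$d_\Pi(v,w)\le CJ^4\big(\phi_k(v)+\phi_k(w)\big)+C\delta(v,w).$$

*Proof:* See Appendix C. ∎

A *code* consists of numbers $\sigma_v(k)\in[0,\infty]$ such that $\sum_{v\in V\cap Q}2^{-\sigma_v(k)}\le1$ for every level $k$ and every square $Q$ of that level. For distinct stations define

$$\Delta_\sigma(v,w)=\sigma_v(k)+\sigma_w(k)+\delta(v,w),\qquad k=k(v,w).$$

**Theorem 2. Delay region.** *In the model of Sect. II, the following hold simultaneously for all pairs of distinct stations.*

*a) For every plan $\Pi$ there is a code with $\Delta_\sigma\le C\bar\rho\,d_\Pi$.*

*b) For every code $\sigma$ there is a plan with $d_\Pi\le CJ^5\Delta_\sigma$.*

*Proof:* For a), take $\sigma_v(k)=A\bar\rho T_k(v)$ and use Lemma 2 and (3). For b), apply Proposition 1 with $\omega_k(v)=\max\{4^{-L},\max_{k'\le k}2^{-\sigma_v(k')}\}$. A square of level $k$ has $\omega_k$-weight at most $L+2$. Hence $W(v)\le CL^2$ and $\phi_k(v)\le\sigma_v(k)+CJ$. Since $\delta\ge1$, the claim follows. ∎

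For example, fix a traffic distribution on pairs $(v,w)$ of distinct stations. Let $\xi$ be a uniformly chosen endpoint and $Q$ its square of level $k(v,w)$. By Gibbs' inequality, the least mean of $\Delta_\sigma$ is

$$\mathcal E=2H(\xi\mid Q)+\mathbb E[\delta(v,w)].$$

The optimal mean delay therefore lies between $\mathcal E/(C\bar\rho)$ and $CJ^5\mathcal E$.

### B. Power Optimization for the Access Links

Users cannot relay, so their links need separate treatment. Let $\ell_u$ be the distance from user $u$ to its nearest station, and let $\lambda_u$ be its total request rate.

**Proposition 2. Access plan.** *From the positions and the rates $\lambda_u$, one can find in polynomial time a station $g(u)$ for each user and a plan $\Pi_0$ such that*

$$|g(u)-u|\le\min\{34\ell_u,\sqrt2\},\qquad\sum_u\lambda_u\,d_{\Pi_0}(g(u),u)\le C\bar\rho JD^*.$$

*Proof:* See Appendix D. ∎

Every station $v$ satisfies $|v-g(u)|\le35|v-u|$. Thus Proposition 1 applies to the pair $v,g(u)$ at level $k(v,u)$. Moreover, redirecting the last link of a route to $g(u)$ and using (3) gives, for every plan,

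$$\delta(v,g(u))\le C\bar\rho\,d_\Pi(v,u).\tag{4}$$

For $r=(i,u)$, write $g_r=g(u)$ and $k_{rv}=k(v,u)$.

### C. Caching Optimization

*a) Convex relaxation.* A *type* is a nonincreasing map $\sigma:\{0,\dots,L\}\to\{1,2,4,\dots,2L\}$. There are at most $(L+2)^J$ types. We use nonnegative variables that relax the following events:

- $z_{v\sigma}$: station $v$ has type $\sigma$;
- $y_{vi\sigma}$: it has this type and caches $i$;
- $a^c_{rv\sigma}$ and $a^o_{rv\sigma}$: it has this type and serves $r$ from its cache or from outside its cache, respectively;
- $q_{rkh}$: the station $v$ serving $r$ has $k_{rv}=k$, and the type of $g_r$ takes value $h$ at $k$.

We omit $a^o_{rv\sigma}$ when $b_{vi}=\infty$, and write $a=a^c+a^o$. The linear program minimizes $\sum_r\lambda_r\Psi_r$, where

$$\Psi_r=\sum_{v,\sigma}\Big[a_{rv\sigma}\big(\sigma(k_{rv})+\delta(v,g_r)\big)+a^o_{rv\sigma}b_{vi}\Big]+\sum_{k,h}h\,q_{rkh},$$

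subject to

$$\begin{aligned}
&\sum_\sigma z_{v\sigma}=1,&&\sum_{v\in Q,\,\sigma}2^{-\sigma(k)}z_{v\sigma}\le2\quad(Q\text{ of level }k),\\
&\sum_iy_{vi\sigma}\le c_vz_{v\sigma},&&a^c_{rv\sigma}\le y_{vi\sigma}\le z_{v\sigma},\\
&\sum_{v,\sigma}a_{rv\sigma}=1,&&a^o_{rv\sigma}\le z_{v\sigma},\\
&\sum_hq_{rkh}=\sum_{v:\,k_{rv}=k}\sum_\sigma a_{rv\sigma},\quad&&q_{rkh}\le\sum_{\sigma:\,\sigma(k)=h}z_{g_r\sigma}.
\end{aligned}\tag{5}$$

Here $i$ is the item of $r$ whenever both appear. Let $\Psi$ be the optimal value.

**Proposition 3. Value of the relaxation.** $\Psi\le C(\bar\rho D^*+J\Lambda)$.

*Proof:* See Appendix E. ∎

*b) Rounding.* Take an optimal solution and put $M=L^4$. Each station independently draws $M$ independent types $\sigma_{v1},\dots,\sigma_{vM}$ from the distribution $z_v$. Set

$$\bar\omega_k(v)=\sum_\sigma z_{v\sigma}2^{-\sigma(k)},\qquad\omega_k(v)=\bar\omega_k(v)+\frac1M\sum_{j=1}^M2^{-\sigma_{vj}(k)}.\tag{6}$$

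Because delay is logarithmic in the weights, supporting all $M$ types adds only $O(J)$ to each code length. This lets us use enough samples to repair the sampling errors without enlarging any cache.

Let $\Pi_1$ be the plan of Proposition 1 for these weights. Define the metric $\hat d(v,w)=d_{\Pi_1}(v,w)+d_{\Pi_1}(w,v)$, and consider the placement program

$$\begin{aligned}
\min\ &\sum_{r,v}\lambda_r\big[\hat a_{rv}\hat d(v,g_r)+\hat a^o_{rv}b_{vi}\big]\\
\text{s.t. }&\sum_i\hat y_{vi}\le c_v,\qquad\hat a^c_{rv}\le\hat y_{vi},\qquad\sum_v\hat a_{rv}=1,
\end{aligned}\tag{7}$$

in nonnegative variables, with $\hat a=\hat a^c+\hat a^o$.

**Proposition 4. Rounding within the cache capacities.** *The expected optimal value of (7) is at most $CJ^4(\Psi+J\Lambda)$.*

*Proof:* See Appendix F. ∎

### D. The Algorithm

We use the following result [6, Theorem 3.8]. Suppose that weighted clients and facilities lie in a metric space, and that the open facilities must be independent in a matroid. The natural linear program opens a point of the matroid polytope and assigns each client fractionally, using no facility beyond its opening. An integral solution of cost at most 8 times the value of this program can be found in polynomial time.

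Program (7) has this form. Give each item its own copy of $(V,\hat d)$, with the copies sufficiently far apart. In the copy for $i$, place at each $v$ a cache facility, subject to at most $c_v$ cache facilities of $v$ being open over all copies. When $b_{vi}$ is finite, also attach an unconstrained facility to $v$ at distance $b_{vi}$. Truncating $\hat y$ at 1 preserves feasibility.

**Algorithm 1: Joint optimization.**

1. Compute the stations $g(u)$ and the access plan $\Pi_0$.
2. Solve (5), sample the weights (6), and build $\Pi_1$.
3. Solve (7) and round it to a placement $X$ by [6].
4. Give half the spectrum to each of $\Pi_0$ and $\Pi_1$, and use shortest routes.

*Proof of Theorem 1:* Each request can be routed to $g_r$ under $\Pi_1$ and then to its user under $\Pi_0$. Propositions 2–4 and (2) give

$$\mathbb E[D]\le CJ^4(\bar\rho D^*+J\Lambda)+C\bar\rho JD^*\le C\bar\rho J^5D^*.$$

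Only occupied squares contribute constraints to (5), so its size is $(L+2)^J$ times a polynomial. All other steps take polynomial time. Powers, band shares and costs are needed only within constant factors. ∎

## IV. Comparison with Separated Designs

A separated design configures the physical layer before it sees where the content is. The next result determines the worst-case cost of doing so, up to a factor $J$.

**Theorem 3. Price of separation.**

*a) For every $n>2$ there are networks with $\kappa=1$, arbitrarily large $\Gamma$, one user, one item and no cache space, with the following property. Let the only source be a uniformly random station. For every $\bar\rho\in[1,\log_2(1+\Gamma)]$, every plan chosen independently of the source has $\mathbb E[D/D^*]\ge\bar\rho\log\Gamma/C$.*

*b) In every instance of Sect. II, a plan computed from the positions and the rates $\lambda_u$ alone admits a placement with $D\le C\bar\rho LJD^*$. Both can be found in polynomial time.*

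*Proof:* See Appendix G. ∎

With bounded spectral efficiency, joint optimization thus reduces the worst-case ratio from $\Omega(\log\Gamma)$ to $O((\log\log\Gamma)^5)$. With the uncapped rates of [1], it reduces the ratio from $\Omega(\log^2\Gamma)$ to $O(\log\Gamma\,(\log\log\Gamma)^5)$.

## V. Conclusion

In a lightly loaded planar HetNet with free routes and bands, interference constrains delays approximately as Kraft's inequality constrains code lengths. This description can be optimized together with the caches, and it gives a multiplicative guarantee against the global optimum.

The result is asymptotic, its constants are large, and the algorithm is centralized. We do not know whether a constant ratio is possible or whether the factor $\bar\rho$ can be removed. Queueing delay and unbounded ratios between power budgets are outside our analysis.

## Appendix A: Proofs of Lemmas 1 and 2

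*Lemma 1.* Cover the disk by $O(\alpha^2)$ sets of diameter at most $\ell/2$. Fix one such set $Z$ and one band. Consider only links of length at least $\ell$ with positive power.

If $e=(v,u)$ and $e'=(v',u')$ have transmitters in $Z$, then $0<|v'-u|\le2\ell_e$. If they have receivers in $Z$, then $0<|v'-u|\le2\ell_{e'}$. Put $p_e=s_e$ for the first family and $p_e=s_e\ell_e^{-n}$ for the second. Within either family,

$$\mathrm{SINR}_e\le\frac{2^np_e}{\sum_{e'\ne e}p_{e'}}.\tag{8}$$

Remove a link with largest $p_e$. For each remaining link, the denominator is at least half the total of the $p_{e'}$. The remaining SINRs therefore sum to at most $2^{n+1}$, and the family has total rate at most $\bar\rho+C$. Sum over $Z$ and average over bands. ∎

*Lemma 2.* Ignore link directions. By Lemma 1 with small $\ell$, the links at any node have total rate at most $\gamma/2$, where $\gamma=C\bar\rho$. Since $\exp(-\gamma/\rho_e)\le\rho_e/\gamma$, the sum of $\exp(-\gamma\cdot\text{delay})$ over all walks from a node is at most 2. Hence at most $2\exp(\gamma t)$ nodes are within delay $t$ of it.

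Let $\ell=2^{-k-8}$, and let $h\ge1$ be an integer. Suppose that $w\in B$ has $\bar\rho T_k(w)\le h$. The route defining $T_k(w)$ has at most $h$ links, each of rate at least $\bar\rho/h$. Starting from $w$, its first link of length at least $\ell/h$ has an endpoint within distance $\ell$ of $w$. By Lemma 1 with $\alpha=(2^{10}+1)h$, there are $O(h^3)$ possible such links.

The number of such nodes $w$ is therefore at most $Ch^3\exp(\gamma h/\bar\rho)\le2^{C'h}$, for a constant $C'$. Since $\bar\rho T_k\ge1$, the sum in the lemma is at most $\sum_{h\ge1}2^{C'(h+1)-Ah}$. This is at most 1 for large $A$. ∎

## Appendix B: Proof of Lemma 3

Put $\mu=(n+2)/2$ and fix $\beta\in(\mu/n,1)$, so that $\beta>1/2$. Two links of lengths $\ell\le\ell'$ *conflict* if an endpoint of one is within distance $\ell(\ell'/\ell)^\beta$ of an endpoint of the other.

Fix a link of length $\ell$ and count conflicting links of length $2^t\ell$, where $0\le t\le L$. Those with $t\le1$ number $O(\chi)$. Those with $t\in[t_0,t_0/\beta]$ have length at least $2^{t_0}\ell$ and an endpoint in one of two disks of that radius. They number at most $2\chi$. Since $O(J)$ such ranges cover $[1,L]$, greedy coloring from long links to short links uses $O(\chi J)$ colors.

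Give each color an equal band and use powers $s_e=\underline s(\ell_e/2)^\mu$. Links of one color share no node, so the budgets hold and there is no self-interference. Each signal is at least $\underline s2^{-n}$.

Fix a link of length $\ell$ and an integer $t$. The other links of its color with lengths in $[2^t\ell,2^{t+1}\ell)$ have transmitters at mutual distance at least $2^t\ell$. Their distance from its receiver is at least $d=2^{\beta t}\ell$ if $t\ge0$, and at least $d=2^{(1-\beta)t}\ell$ if $t<0$. Packing in dyadic annuli, with $n>2$, bounds the sum of their gains by $C(d^{-n}+d^{2-n}(2^t\ell)^{-2})$. Their interference divided by the signal is thus at most

$$C2^{-t(\beta n-\mu)}\quad(t\ge0),\qquad C2^{t(n-2)(\beta-1/2)}\quad(t<0).$$

Both series converge, so every SINR is at least $1/C$. ∎

## Appendix C: Proof of Proposition 1

*Cells and hubs.* Translate the dyadic squares by $(j/3,j/3)$, for $j=0,1,2$. At level $k$, the grid lines of the three translates are $2^{-k}/3$ apart in each coordinate. A set of smaller diameter is cut by at most two translates. Hence:

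**(S)** Every set of diameter less than $2^{-k}/3$ lies in a level-$k$ square of some translate.

In each translate, call a square a *cell* if it contains a station. The cells form a forest under inclusion. The set of stations in a cell is its *cluster*, and clusters at level $L$ are singletons. The cells with a given cluster form a vertical chain, which at most five forest edges leave.

Number the stations. The *hub* of a singleton is its element. For a larger cluster $K$, let $K_1$ be the maximal proper subcluster containing $\min K$. The hub of $K$, and of its cells, is $\min(K\setminus K_1)$.

**(H)** For each cluster $K_0$, at most one cluster $K\supsetneq K_0$ has its hub in $K_0$.

Indeed, that hub is the minimum of $K_0$ and of the maximal proper subcluster of $K$ containing $K_0$. So $K$ is the smallest cluster containing $K_0$ whose minimum differs from $\min K_0$.

For $\ell\le\sqrt2$, let $k_\ell$ be the least level $k$ with $\sqrt2\,2^{-k}<\ell$, or $L$ if there is none. A disk of radius $\ell$ meets $O(1)$ cells of level $k_\ell$.

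*Vertical paths.* A vertical path in the forest defines links in both directions between the hubs of its ends, if these differ. We claim that edge-disjoint vertical paths define a link set of overlap $O(1)$.

These links have length at most $\sqrt2$. Take a cell of level $k_\ell$ with cluster $K_0$. A link of length at least $\ell$ with one endpoint in $K_0$ has its other endpoint outside $K_0$. Let $K\supsetneq K'$ be the clusters at the ends of its path. Then $K\supsetneq K_0$.

If $K'\subseteq K_0$, the path uses the edge above the chain of $K_0$. Otherwise, the endpoint in $K_0$ is the hub of the unique cluster in (H), and the path uses an edge leaving that cluster's chain. At most six paths qualify, which proves the claim.

*Shortcuts.* Include all single forest edges as paths. Then treat each dyadic interval $[k_1,k_2]\subseteq[0,L]$ of length at least 1 as follows. Write $\omega=\omega_{k_1}$, and let $\omega(Q)$ be the total weight of the stations in $Q$.

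Join every cell of level $k_1,\dots,k_2-1$ to one heaviest child. This partitions the cells of levels $k_1,\dots,k_2$ into *heavy paths*. On a heavy path $P$ with top cell $H$, give cell $Q$ the mass

$$\nu(Q)=\omega(Q)-\omega(Q^+)+\omega(H)/|P|.$$

Here $Q^+$ is the next cell of $P$, and $\omega(Q^+)=0$ at the last cell. The total mass is $2\omega(H)$.

Choose a median cell, so that the parts above and below it each have at most half the mass. Add the vertical path from the top to the median, and recurse on both parts. A cell $Q$ becomes a median at a depth

$$t\le\log_2\frac{2\omega(H)}{\nu(Q)}\le J+1,$$

and its hub is reached from the hub of $H$ in at most $2t+1$ links.

For a fixed translate, interval length and depth, the added paths are edge-disjoint. All links together therefore have overlap $O(J^2)$. By Lemma 3, some plan gives each of them delay $O(J^3)$.

Follow the cells containing a station $v$ from level $k_1$ to level $k_2$. They visit heavy paths with tops $H_1,\dots,H_p$, where $\omega(H_{j+1})\le\omega(H_j)/2$. The cell at which they leave the $j$th path has mass at least $\omega(H_{j+1})$. The final cell has mass at least $\omega(v)$. The link counts telescope to

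$$O\big(1+\log_2(\omega(H_1)/\omega(v))\big).$$

For $k\le k_1$, this is $O(\phi_k(v))$. The interval $[k,L]$ splits into at most $J$ dyadic intervals. Thus $v$ and the hub of its level-$k$ cell are joined, in both directions, with delay $O(J^4\phi_k(v))$. Together with (S), this proves the proposition when $|v-w|<2^{-k}/3$.

*Backbone.* Let $N$ be a maximal set of stations with mutual distances at least 1. Link the hub of each unit square, in both directions, to a point of $N$ within distance 1. These links have overlap $O(1)$, so Lemma 3 gives them delay $O(J)$.

Around each $p\in N$, take twelve cones of angle $30^\circ$. Link $p$ to its nearest other point of $N$ in each nonempty cone. This graph has out-degree at most 12, so it can be properly colored with 25 colors. In one band per color, the points of that color use power $\underline s/12$ on each outgoing link. Since $N$ is 1-separated and $n>2$, each receiver hears total power $O(1)$. Link $e$ therefore has delay $O(\ell_e^n)$.

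Let $p,q\in N$, and let $p'$ be the neighbor of $p$ in the cone containing $q$. Then

$$|p'-q|\le|p-q|-(1-2\sin15^\circ)|p-p'|\le|p-q|-|p-p'|/3.$$

Iterating gives a route of length at most $3|p-q|$, and hence of delay $O(|p-q|^n)$.

Finally, take a shortest $\delta$-path from $v$ to $w$. Replace each vertex by the point of $N$ linked to its unit square, which is within distance 3. This gives a backbone route of delay $O(\delta(v,w))$. Sharing the spectrum among the three plans proves the case $k=0$. ∎

## Appendix D: Proof of Proposition 2

Recall that $\ell_u\le1/16$. Choose the level $k$ with $12\ell_u<2^{-k}\le24\ell_u$. By (S), a cell $Q_u$ of this level contains the disk of radius $2\ell_u$ around $u$. Its diameter is at most $\min\{34\ell_u,\sqrt2\}$. Let $g(u)$ be its hub. Group together the users whose cells have the same translate and the same cluster.

*Lower bound.* Fix a group with cluster $K$. Let $\ell^-$ and $\ell^+$ be its smallest and largest values of $\ell_u$. Links from $K$ to the group have length at least $\ell^-$, and $K$ has diameter at most $34\ell^-$.

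Let $v_0\in K$ be a nearest station to a user attaining $\ell^+$. Every station $v\notin K$ is farther than $2\ell^+$ from that user. For each $u$ in the group, it follows that

$$\ell^+<|v-v_0|\le|v-u|+34\ell_u\le35|v-u|.$$

Links from outside $K$ to the group thus have length at least $\ell^+/35$, and their receivers are within $34\ell^+$ of $v_0$.

By Lemma 1, the total rate entering the group is $O(\bar\rho)$ in every plan. Each request of $u$ has delay at least the reciprocal of the rate entering $u$. The Cauchy–Schwarz inequality gives

$$\sum_{\text{groups }F}\Big(\sum_{u\in F}\sqrt{\lambda_u}\Big)^2\le C\bar\rho D^*.\tag{9}$$

*Construction.* Select at most one user per group. We show that their links $(g(u),u)$ have overlap $O(1)$. Consider those of length at least $\ell$, and a disk of radius $\ell$.

If $u$ is in the disk, then $\ell_u\ge\ell/34$. Two such users satisfy $\ell_u\le\ell_{u'}+2\ell\le69\ell_{u'}$. Their cells have comparable sides of length $\Omega(\ell)$ and meet the disk, so they belong to $O(1)$ groups.

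If $g(u)$ is in the disk, the cluster of $Q_u$ contains the level-$k_\ell$ cluster of $g(u)$. By (H), each of these $O(1)$ clusters accounts for at most two groups.

For each group, partition $[0,1)$ into intervals of lengths $p_u$ proportional to $\sqrt{\lambda_u}$. Each piece of the common refinement selects one user per group. Apply Lemma 3 within that fraction of the spectrum. User $u$ then receives rate at least $p_u/(CJ)$. The total delay is at most $CJ$ times the left side of (9). ∎

## Appendix E: Proof of Proposition 3

Fix any solution $(X,\Pi)$ of finite delay. For a station $w$, let $\sigma^0_w(k)$ be the minimum of $A\bar\rho T_k$ over $w$ and all users $u$ with $g(u)=w$ and $|u-w|\le2^{1-k}$. Different stations use disjoint sets of nodes. For stations in one level-$k$ square, all these nodes lie in a disk of radius $2^{2-k}$. Hence $\sigma^0$ is a code by Lemma 2.

Define a type $\sigma_w$ by rounding

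$$\min\Big\{2L,\ J+\min_{k'\le k}\sigma^0_w(k')\Big\}$$

up to a power of two. For each square $Q$ of level $k$,

$$\sum_{w\in Q}2^{-\sigma_w(k)}\le4^L2^{-2L}+(L+1)2^{-J}\le2.$$

These types, the placement $X$, and the minimizers in (1) give an integral solution of (5).

Suppose that $v$ serves $r=(i,u)$, and let $k=k_{rv}$. Then $T_k(v)$ and $T_k(u)$ are at most $d_\Pi(v,u)$. Proposition 2 gives $|u-g_r|\le2^{1-k}$. Therefore

$$\sigma_v(k)+\sigma_{g_r}(k)\le4J+4A\bar\rho\,d_\Pi(v,u).$$

By (4), the solution costs at most $C(\bar\rho D(X,\Pi)+J\Lambda)$. Take the infimum over $(X,\Pi)$. ∎

## Appendix F: Proof of Proposition 4

For any variables $\xi_{v\sigma}\in[0,z_{v\sigma}]$, write

$$\xi_v=\sum_\sigma\xi_{v\sigma},\qquad\tilde\xi_v=\frac1M\sum_{j=1}^M\frac{\xi_{v\sigma_{vj}}}{z_{v\sigma_{vj}}},$$

so that $\mathbb E[\tilde\xi_v]=\xi_v$. For a unit square $Q$, let $\xi(Q)$ and $\tilde\xi(Q)$ be the sums over its stations. Since $M\tilde\xi(Q)$ is a sum of independent variables in $[0,1]$, its variance is at most its mean. Thus

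$$\mathbb E|\tilde\xi(Q)-\xi(Q)|\le\sqrt{\xi(Q)/M}.\tag{10}$$

Every outcome satisfies $\sum_i\tilde y_{vi}\le c_v$ and $\tilde a^c_{rv}\le\tilde y_{vi}$. We turn these variables into a solution of (7) by restoring the original totals in each unit square $Q$.

*Placement.* Put $\theta_i=\min\{1,y_i(Q)/\tilde y_i(Q)\}$, with $\theta_i=1$ if the denominator vanishes. Start from $\hat y_{vi}=\theta_i\tilde y_{vi}$. Add mass in unused cache space until $\hat y_i(Q)=y_i(Q)$ for every $i$. There is enough space because $\sum_iy_i(Q)\le\sum_{v\in Q}c_v$.

*Assignment.* Start from $\hat a^c_{rv}=\theta_i\tilde a^c_{rv}$. If its total exceeds $a^c_r(Q)$, scale it down to that value. Otherwise, add mass subject to $\hat a^c_{rv}\le\hat y_{vi}$ until that value is reached. This is possible because $a^c_r(Q)\le y_i(Q)$.

Similarly, start from $\hat a^o_{rv}=\tilde a^o_{rv}$. Reach the total $a^o_r(Q)$ by scaling down, or by adding a multiple of $a^o_{rv}$ with coefficient at most 1. The result is feasible for (7).

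Let $\epsilon_r(Q)\le a_r(Q)$ be the assignment mass added. Then

$$\epsilon_r(Q)\le(1-\theta_i)a^c_r(Q)+|\tilde a^c_r(Q)-a^c_r(Q)|+|\tilde a^o_r(Q)-a^o_r(Q)|.$$

If $y_i(Q)=0$, the first term vanishes. Otherwise, $1-\theta_i\le|\tilde y_i(Q)-y_i(Q)|/y_i(Q)$. Using (10) and $a^c_r(Q)\le y_i(Q)$, we obtain

$$\mathbb E[\epsilon_r(Q)]\le3\sqrt{a_r(Q)/M}.\tag{11}$$

*Cost.* Fix $r$ and put $\Phi_v=\phi_{k_{rv}}(v)+\phi_{k_{rv}}(g_r)$. By Proposition 1,

$$\hat d(v,g_r)\le CJ^4\Phi_v+C\delta(v,g_r).$$

The totals per unit square are preserved, and $\delta\le C$ within a unit square. Also, $\hat a^o\le\tilde a^o+a^o$. Hence

$$\mathbb E\sum_v\big[\hat a_{rv}\delta(v,g_r)+\hat a^o_{rv}b_{vi}\big]\le2\Psi_r+C.\tag{12}$$

The weights (6) lie in $[4^{-L},2]$, so $0\le\Phi_v\le CL$ in every outcome. Consequently,

$$\sum_v\hat a_{rv}\Phi_v\le\sum_v\tilde a_{rv}\Phi_v+CL\sum_Q\epsilon_r(Q).\tag{13}$$

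Consider the second term. Stations in squares at distance at least $L$ from $g_r$ have $\delta(v,g_r)\ge L$, so these squares contribute at most $C\Psi_r$. There are $O(L^2)$ other squares. By (11) and Cauchy–Schwarz, their expected contribution is at most $CL^2/\sqrt M=C$.

For the first term, condition on the samples of $v$. These determine $\tilde a_{rv}$. The Kraft constraints in (5) show that $W(v)$ and $W(g_r)$ have conditional means at most $CL$. By Jensen's inequality, their logarithms have conditional means at most $CJ$. Moreover, $\omega_k(v)\ge2^{-\sigma_{vj}(k)}/M$ for each $j$, and $\omega_k(g_r)\ge\bar\omega_k(g_r)$. It follows that

$$\mathbb E\sum_v\tilde a_{rv}\Phi_v\le CJ+\sum_{v,\sigma}a_{rv\sigma}\sigma(k_{rv})+\sum_{k,h}q_{rkh}\log_2\frac1{\bar\omega_k(g_r)}.$$

By (5), $\bar\omega_k(g_r)\ge2^{-h}q_{rkh}$. The last sum is therefore at most $\sum_{k,h}h\,q_{rkh}$ plus the entropy of $q_r$. This distribution has at most $(L+1)(J+1)$ values, so its entropy is $O(J)$.

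The mean of (13) is thus at most $C(\Psi_r+J)$. Combine this with (12), multiply by $\lambda_r$, and sum over requests. ∎

## Appendix G: Proof of Theorem 3

*Part a).* For large $m$, put the stations on an $m\times m$ grid of spacing $R/m^2$. Put a user of request rate 1 at a further lattice point next to a corner. Let the full-power SNR at distance $R$ be 1, so that $\Gamma=m^{2n}$.

Every station can reach the user directly with SNR at least $(m/2)^n$. Hence $D^*\le C/\bar\rho$ for every source. It remains to show that each fixed plan has mean delay $\Omega(\log m)$.

Measure distances in grid spacings. We claim that, for $1\le\ell\le2m$,

$$\sum_{e:\ \ell\le\ell_e<2\ell}\rho_e^2\le C\big(m^2/\ell^2+\log^2m\big).\tag{14}$$

By convexity, it suffices to treat one band. Group these links by their receivers into $O(m^2/\ell^2)$ squares of diameter $\ell/2$. By (8), all but one link per square together contribute $O(1)$ per square.

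Among the excepted links, consider two with SINR at least $2^{nt}$, where $t\ge2$. Suppose that their receivers are at distance $d>2\ell$. Multiplying their SINR bounds cancels the powers and gives $2^{2nt}\le((d+2\ell)/\ell)^{2n}$. Thus $d\ge(2^t-2)\ell$. Each receiver has only $O(1)$ excepted receivers within distance $2\ell$, so there are $O(1+m^2/(4^t\ell^2))$ such links. Summing these counts with weights $O(t)$ over $t\le2\log_2m$ proves (14).

For a source $z$, define

$$\psi_z(w)=\ln\big(1+\min\{|w-z|,\sqrt m\}\big).$$

Let $\eta_e$ be the positive part of its increase along $e=(v,w)$, and let $p_e=\min\{\ell_e,\sqrt m\}$. Then $\eta_e\le\ln(1+p_e/(1+|v-z|))$. Summing over dyadic annuli around $v$ gives $\mathbb E_z[\eta_e^3]\le Cp_e^2/m^2$. By (14),

$$\mathbb E_z\sum_e\rho_e^2\eta_e^3\le C\sum_{j:\,1\le2^j\le2m}\frac{\min\{4^j,m\}}{m^2}\Big(\frac{m^2}{4^j}+\log^2m\Big)\le C\log m.$$

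For every $\alpha>0$, we have $\eta_e\le\alpha/\rho_e+\rho_e^2\eta_e^3/\alpha^2$. Sum this along a shortest route from $z$ to the user $u$, and average over $z$. All but $O(m)$ sources are at distance at least $\sqrt m$ from $u$, so

$$\tfrac14\ln m\le\mathbb E_z[\psi_z(u)]\le\alpha\,\mathbb E_z[d_\Pi(z,u)]+C\alpha^{-2}\log m.$$

A sufficiently large constant $\alpha$ completes the proof.

*Part b).* In Appendix C, omit the shortcuts and keep the single forest edges and the backbone. The forest links have overlap $O(1)$. The resulting plan depends only on positions and has station-to-station delay at most $C(LJ+\delta)$. By (4) and (2), program (7) for this plan has value at most $C(LJ\Lambda+\bar\rho D^*)\le C\bar\rho LJD^*$. Round it by [6] and add the access plan of Proposition 2. ∎
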